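# A Sharp Sparsity Bound for Large-Margin Classifiers in Hilbert Space, with a Randomized Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample in the unit ball that is separable with margin $h$ is fitted by a hyperplane built from at most $\lfloor 1/h^2\rfloor$ of its examples. This paper asks whether another representation can use fewer. In infinite dimensional Hilbert space, when $1/h^2$ is not an integer, no deterministic one can, even with arbitrary classifiers and any fixed amount of side information. In the same setting, every rule that fits such samples has $\Omega(l^{\lfloor 1/h^2\rfloor})$ different outputs on the halves of some sample of size $2l$, which matches the count behind the bound of Gat (2001). For integer $1/h^2$, the sparsity and the exponent are determined to within one. A representation drawn at random before the sample is seen does better: $\lfloor 1/(2h^2)\rfloor+1$ examples and bounded side information suffice with high probability, and $1/(eh^2)-1$ examples are necessary. In dimension $n$, the randomness can be replaced by one more example and $\log_2 n+O_h(1)$ bits.

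**Keywords:** sparsity, sample compression, support vector machines, perceptron algorithm, Borsuk–Ulam theorem

## 1. Introduction

Let $\mathcal X$ be the closed unit ball of $\ell^2$, let $\mathcal Z=\mathcal X\times\{-1,+1\}$ be the set of examples, and fix $0<h<1$. A classifier is any function $f:\mathcal X\to\{-1,+1\}$. It *fits* a finite sample if $f(x)=y$ for all its examples. A sample is *$h$-separable* if there are a unit vector $a$ and a number $b$ with $y(a\cdot x+b)\ge h$ for all its examples.

For a map $L$ from $\mathcal Z^l$ to classifiers, let $c(l)$ be the largest number of different outputs that $L$ produces on the ordered $l$-point subsamples of a single sample of size $2l$. Gat (2001) proved that on iid data the expected and empirical error rates of the output satisfy

$$\mathbf P(|R-R_{\rm emp}|>\epsilon)<2c(l)\exp\big(-(l\epsilon^2-2\epsilon)\big).\tag{1}$$

He applied this to support vector machines by representing each $h$-separable labeling by the output of the perceptron algorithm, and noted that any other representative has the same empirical error. I ask how much a different representative can gain.

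**Definition 1.** An *$(r,M)$-scheme* is a family of classifiers $f^i_{z_1,\dots,z_r}$, indexed by $z_1,\dots,z_r\in\mathcal Z$ and a message $i\in\{1,\dots,M\}$. Its *candidates* for a sample $S$ are the members with $z_1,\dots,z_r\in S$, repetitions being allowed. The scheme *covers* $S$ if some candidate fits $S$.

The case $M=1$ gives Gat's $r$-sparse rules, and the general case is sample compression with side information (Floyd & Warmuth, 1995). A rule that always outputs a candidate has $c(l)\le M(2l)^r$.

The benchmark is the perceptron bound (Novikoff, 1962), which I need in the following form. For every $D>1/h^2$ there is a finite set $B$ of numbers such that each $h$-separable sample admits $u\in\ell^2$ and $\beta\in B$ with

$$|u|^2\le D,\qquad y(u\cdot x+\beta)\ge1\ \text{ for all its examples}.\tag{2}$$

Indeed, one may assume $|b|\le2$, put $u=\sqrt D\,a$, and round $\sqrt D\,b$ to within $h\sqrt D-1$. For a vector $w$ and an example $z=(x,y)$ of the sample, write $t_w(z)=y(w\cdot x+\beta)$. Since $y(u-w)\cdot x\ge1-t_w(z)$,

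$$|u-(w+yx)|^2\le|u-w|^2+2t_w(z)-1.\tag{3}$$

Start from $w=0$ and add $yx$ whenever some example has $t_w(z)\le0$. By (3) there are at most $D$ corrections. Taking $D<\lfloor1/h^2\rfloor+1$ gives a scheme with $r=\lfloor1/h^2\rfloor$ that covers every $h$-separable sample. Its message consists of $\beta$ and the number of corrections. (Holding $\beta$ fixed matters for the constant. The version in Gat (2001) also updates the bias, and makes two corrections on two antipodal unit vectors with opposite labels.)

Section 2 gives matching lower bounds for deterministic rules. Section 3 shows that random schemes need only about half as many examples. Section 4 treats finite dimensional spaces.

## 2. The main result

Let $d$ be the largest integer strictly smaller than $1/h^2$. Thus $d=\lfloor1/h^2\rfloor$ unless $1/h^2$ is an integer. Put $\theta=h\sqrt d<1$.

Call an ordered pair $(x,x')$ of unit vectors *wide* if $|x-x'|\ge2\theta$, and identify it with the two examples $(x,+1)$ and $(x',-1)$. Its direction $v=(x-x')/|x-x'|$ satisfies $v\cdot x=-v\cdot x'\ge\theta$. Therefore $d$ wide pairs in mutually orthogonal subspaces form an $h$-separable sample, with

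$$a=(v_1+\dots+v_d)/\sqrt d,\qquad b=0.\tag{4}$$

**Lemma 1.** *For every $q$ there is a finite set of unit vectors in $\mathbb R^q$ such that every coloring of it with $q$ colors gives the same color to both points of some wide pair.*

**Proof:** Take a finite $(1-\theta)$-net of the unit sphere. The closed $(1-\theta)$-neighborhoods of the color classes cover the sphere. By the Lyusternik–Schnirelmann theorem (Matoušek, 2003), among $q$ closed sets covering the unit sphere of $\mathbb R^q$, one contains two antipodal points. The corresponding class has two points at distance at least $2-2(1-\theta)$. □

**Theorem 1.** *Let $r<d$ and let $M$ be finite. For every $(r,M)$-scheme there is an $h$-separable sample of $2d$ examples on which every candidate makes at least $d-r$ errors. The sample can be found in $\mathbb R^n$, where $n$ depends only on $h$ and $M$.*

**Proof:** Put $K=M(2d)^d$. Choose finite sets $V_1,\dots,V_d$, in this order and in mutually orthogonal subspaces, and let $E_i$ be the set of wide pairs in $V_i$. The set $V_i$ is given by Lemma 1 with

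$$q=2^{K|E_1|\cdots|E_{i-1}|}.$$

Now choose pairs $p_i\in E_i$ in the reverse order. Suppose $p_{i+1},\dots,p_d$ have been chosen. For every $(p'_1,\dots,p'_{i-1})\in E_1\times\dots\times E_{i-1}$, list all candidates for the sample

$$p'_1,\dots,p'_{i-1},p_{i+1},\dots,p_d.$$

At most $K|E_1|\cdots|E_{i-1}|$ classifiers are listed. Color each point of $V_i$ by the values that they take on it, and let $p_i$ be a wide pair whose points have the same color.

The sample $p_1,\dots,p_d$ is $h$-separable by (4). For each of its candidates, at least $d-r$ of the pairs contain none of the $r$ examples indexing that candidate. If $p_i$ is such a pair, the candidate was on the list when $p_i$ was chosen. It therefore takes the same value on both points of $p_i$, and errs on one of them. □

Under the uniform distribution on this sample, any rule that outputs a candidate has $R\ge\frac12(1-r/d)$, for every $l$. So even guaranteeing an error rate of $\epsilon$ requires $r\ge(1-2\epsilon)d$.

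Lemma 1 is the classical bound on the chromatic number of the Borsuk graph, and the order of the choices in the proof is that of the cube lemma of Shelah (1988). Chromatic numbers were used as obstructions to sample compression by Alon et al. (2021).

Lower bounds of order $1/h^2$ are known when the classifier must be a linear combination of the retained examples (Gärtner & Jaggi, 2009; Cotter et al., 2013). For arbitrary classifiers, the earlier bounds that I know come from counting labelings. Counting on a shattered set (Floyd & Warmuth, 1995) gives nothing once $M$ is large. Counting the labelings of many orthonormal vectors with $k$ positive labels, which have margin $1/(2\sqrt k)$, gives $r\ge\lfloor1/(4h^2)\rfloor$.

Inequality (1) applies also to rules that are not sparse, so Theorem 1 does not yet limit it. For that I need a product form of Lemma 1.

**Lemma 2.** *For all $k\ge0$ and $m,K,q\ge1$ there are finite sets $V_1,\dots,V_k$ of unit vectors in mutually orthogonal subspaces, with sets of wide pairs $E_1,\dots,E_k$, that have the following property. Give each tuple in $E_1\times\dots\times E_k$ one of $q$ colors, and a nonempty list of at most $K$ classifiers, each of which fits all pairs of the tuple. Then there are $m$-element sets $G_i\subseteq E_i$ such that the tuples of the grid $G_1\times\dots\times G_k$ have a common color and pairwise disjoint lists.*

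**Proof:** For $k=0$ there is a single tuple and nothing to prove. For $k\ge1$, take $V_1,\dots,V_{k-1}$ by induction. Put $T=q\,2^{|E_1|+\dots+|E_{k-1}|}$, and take $V_k$ from Lemma 1 for $2^{TKm^k}$ colors.

Fix $p\in E_k$ and apply the induction hypothesis to the tuples ending in $p$. It gives a grid in $E_1\times\dots\times E_{k-1}$ and a color, which together I call the type of $p$. There are at most $T$ types. Let $\mathcal C(p)$ be the union of the lists of $(\bar p,p)$ over all $\bar p$ in that grid. It is a nonempty set of at most $Km^{k-1}$ classifiers, all of which fit $p$.

For each type, pick pairs $p_1,p_2,\dots$ of that type for as long as possible, requiring that no member of $\mathcal C(p_1)\cup\dots\cup\mathcal C(p_{j-1})$ fits $p_j$. The sets $\mathcal C(p_j)$ are then pairwise disjoint. If some type yields $m$ pairs, they form the required set $G_k$.

Otherwise every pair in $E_k$ is fitted by one of at most $TKm^k$ classifiers. Coloring $V_k$ by the values of these classifiers gives different colors to the points of every wide pair. This contradicts the choice of $V_k$. □

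I also use the following consequence of the theorem of Fan (1952); see Simonyi and Tardos (2006) for the version with open sets. *If finitely many open sets cover the unit sphere of $\mathbb R^{2m}$, and none contains two antipodal points, then some point lies in at least $m$ of them.*

**Theorem 2.** *Let $l\ge2d$, and let $L$ be any map on $\mathcal Z^l$ whose output fits its input whenever the input is $h$-separable. Then*

$$c(l)\ge\left\lfloor\frac l{2d}\right\rfloor^d.$$

**Proof:** Put $m=\lfloor l/(2d)\rfloor$ and $l'=l-2(d-1)$, so that $l'\ge2m$. The samples below consist of $d-1$ wide pairs and of $l'$ examples in a further orthogonal subspace $\mathbb R^{2m}$.

Take a centrally symmetric triangulation of the unit sphere of $\mathbb R^{2m}$, with vertex set $V_0$. Let $\lambda_v(\omega)$, $v\in V_0$, be the barycentric coordinates of a point $\omega$. They are continuous and sum to 1, at most $2m$ of them are nonzero, and $\lambda_{-v}(-\omega)=\lambda_v(\omega)$. Make the triangulation so fine that $\lambda_v(\omega)>0$ implies $v\cdot\omega\ge\theta$. Choose signs with $y(-v)=-y(v)$, and put $z(v)=(y(v)v,\,y(v))$. Then $z(v)$ and $z(-v)$ are the same point with opposite labels.

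A *profile* $\sigma$ assigns nonnegative integers with sum $l'$ to the vertices. It is *close to* $\omega$ if

$$|\sigma(v)-l'\lambda_v(\omega)|<1\quad\text{for all }v\in V_0.$$

By rounding, every $\omega$ has a close profile. Let $\Sigma$ be the finite set of profiles that are close to some point.

For a tuple $\bar p$ of $d-1$ wide pairs in orthogonal subspaces, let $S(\sigma,\bar p)\in\mathcal Z^l$ consist of these pairs and of $\sigma(v)$ copies of each $z(v)$, in a fixed order. If $\sigma$ is close to $\omega$, it vanishes wherever $\lambda_v(\omega)$ does. Hence $S(\sigma,\bar p)$ is $h$-separable, by (4) with $\omega$ as one of the directions.

Apply Lemma 2 with $k=d-1$, $K=|\Sigma|$ and $q=2^{|\Sigma||V_0|}$. The list of $\bar p$ is $\{L(S(\sigma,\bar p)):\sigma\in\Sigma\}$. Its color records, for each $\sigma$, the restriction of $L(S(\sigma,\bar p))$ to $V_0$. This gives a grid $G$ of $m^{d-1}$ tuples with disjoint lists, on which that restriction is a function $\varphi_\sigma$ not depending on $\bar p$.

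For $\varphi:V_0\to\{-1,+1\}$, let

$$A_\varphi=\{\omega:\ \varphi_\sigma=\varphi\text{ for some }\sigma\text{ close to }\omega\}.$$

These sets are open and cover the sphere. Given $\omega$, some vertex has $l'\lambda_v(\omega)\ge1$. Every profile close to $\omega$ then uses $z(v)$, and every profile close to $-\omega$ uses $z(-v)$. No $\varphi$ fits both, so no $A_\varphi$ contains both $\omega$ and $-\omega$.

By Fan's theorem there are profiles $\sigma_1,\dots,\sigma_m$, all close to one point $\omega$, whose functions $\varphi_{\sigma_j}$ are different. The $m^d$ classifiers $L(S(\sigma_j,\bar p))$, $\bar p\in G$, are therefore all different.

It remains to place their inputs in one double sample. Take $\lceil l'\lambda_v(\omega)\rceil$ copies of each $z(v)$, together with the $m(d-1)$ pairs that define $G$. This sequence contains every $S(\sigma_j,\bar p)$ as a subsample. Its length is at most $l'+2m+2m(d-1)\le2l$, and it can be padded to length $2l$. □

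Fan's theorem has been used to bound the number of likely outputs of a learner by Chase et al. (2024), and this method was applied to large-margin halfspaces by Blondal et al. (2025). Here it supplies one of the $d$ factors, and Lemma 2 supplies the others.

Combining the two theorems with the perceptron scheme gives:

**Corollary 1.** *Suppose $1/h^2$ is not an integer. The least $r$ for which some $(r,M)$-scheme covers all $h$-separable samples is $\lfloor1/h^2\rfloor$. The least $c(l)$ among rules that fit all such samples is $\Theta(l^{\lfloor1/h^2\rfloor})$, with constants depending on $h$. If $1/h^2$ is an integer, the upper bounds hold with $1/h^2$ and the lower bounds with $1/h^2-1$.*

Thus for non-integer $1/h^2$, no choice of representatives on all of $\mathcal X$, including the maximum margin classifier, lowers the power of $l$ that (1) yields for support vector machines. This is a limit on sparsity and on counting. Generalization bounds without the resulting factor $\log l$ are available by other methods, such as the stable compression of Hanneke and Kontorovich (2021).

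## 3. The randomized setup

The sample in Theorem 1 is chosen with knowledge of the scheme. In a statistical application the scheme can be drawn at random, independently of the data, and (1) holds for each realization.

**Theorem 3.** *Let $r>1/(2h^2)$ be an integer and let $0<\delta<1$. There is a random $(r,M)$-scheme, with $M$ depending only on $h$, $r$ and $\delta$, that covers each fixed $h$-separable sample, of any size, with probability at least $1-\delta$.*

The retained examples serve two purposes. Their sum approximates a separating vector, and their identity selects a Gaussian correction from a table drawn in advance. When many examples are poorly classified, a good correction is rare, but there are also many useful tuples from which to choose.

**Proof:** Choose $h'<h$ and $D$ with $1/h'^2<D<2r$. Put $\kappa=2r-D$ and $\Lambda=9r^2$, and let $B$ be the set in (2) for the margin $h'$.

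Fix a dense sequence of finitely supported vectors in $\mathcal X$. Round every point, both in the sample and at prediction time, to the first term within distance $h-h'$. A rounded $h$-separable sample is $h'$-separable. It is therefore enough to define the scheme on the countable set of rounded points.

For a tuple $\tau=((x_1,y_1),\dots,(x_r,y_r))$ write $w_k=y_1x_1+\dots+y_kx_k$, with $w_0=0$. Carry out the following steps independently for every $\tau$ and every message $i$:

- **Parameters:** Draw $\beta$ uniformly from $B$ and $j$ uniformly from $\{0,\dots,r-1\}$. Draw a positive integer $q$ with probability $1/(q(q+1))$.
- **Noise:** Draw a sequence $\xi$ of independent centered normal variables with variance $\Lambda/(2q)$.
- **Classifier:** Set $f^i_\tau(x)=\operatorname{sign}\big((w_j+w_r+\xi)\cdot x+2\beta\big)$.

Let $S$ be the nonempty set of distinct examples in a rounded sample, and fix $u$ and $\beta$ as in (2). All vectors may be restricted to the finitely many coordinates used by $S$. I will construct a probability distribution $Q$ on $S^r$ such that

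$$\mathbf P(f^i_\tau\text{ fits }S)\ge\alpha\,Q(\tau)\quad\text{for all }\tau\in S^r,\tag{5}$$

where $\alpha>0$ depends only on $h$ and $r$. By independence, the scheme then fails to cover $S$ with probability at most $e^{-\alpha M}$, which proves the theorem.

*The distribution $Q$.* If $t_w(z)>-1$ for all $z\in S$, define $s(w)>0$ by

$$\sum_{z\in S}\exp\big(-s(w)(1+t_w(z))^2\big)=\frac12.\tag{6}$$

Otherwise put $s(w)=\infty$. Starting from $w=0$, choose $r$ examples in turn, adding $yx$ to $w$ after each choice. If $s(w)<\infty$, choose $z$ with probability twice its term in (6). If $s(w)=\infty$, choose a fixed $z$ with $t_w(z)\le-1$. Let $Q$ be the law of the resulting tuple.

In both cases, for every finite $s$ with $0\le s\le s(w)$, the probability of the choice made is at most

$$2\exp\big(-s(1+2t_w(z))\big).\tag{7}$$

In the first case this follows from $(1+t)^2\ge1+2t$. In the second case (7) exceeds 1.

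Fix $\tau=(z_1,\dots,z_r)$ with $Q(\tau)>0$. Write $t_k=t_{w_{k-1}}(z_k)$ and $v=u-w_r$. Summing (3) gives

$$|v|^2+\kappa\le\sum_{k=1}^r(1+2t_k).$$

In particular, not all $t_k$ are at most $-1$, so $s=\min_{0\le k<r}s(w_k)$ is finite. Let $j$ attain this minimum. Multiplying the bounds (7),

$$Q(\tau)\le2^r\exp\big(-s|v|^2-s\kappa\big).\tag{8}$$

*The probability of a fit.* Suppose that the parameters drawn for $(\tau,i)$ are this $\beta$, this $j$, and $q=\lceil\Lambda s\rceil$. Put $s'=q/\Lambda$, so that $\xi$ has density proportional to $\exp(-s'|\xi|^2)$. For $z=(x,y)\in S$, (2) gives

$$y\big((w_j+w_r+\xi)\cdot x+2\beta\big)\ge1+t_{w_j}(z)+y(\xi-v)\cdot x.$$

Hence $f^i_\tau$ fits $S$ whenever $\xi-v$ belongs to the symmetric set

$$U=\{\zeta:\ |\zeta\cdot x|<1+t_{w_j}(z)\text{ for all }z=(x,y)\in S\}.$$

For $|x|\le1$ and $\rho>0$, the normal tail bound is $\mathbf P(|\xi\cdot x|\ge\rho)\le e^{-s'\rho^2}$. Since $s'\ge s(w_j)$, (6) implies $\mathbf P(\xi\in U)\ge1/2$. Shifting the density and using the symmetry of $U$,

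$$\mathbf P(\xi-v\in U)=e^{-s'|v|^2}\,\mathbf E\big[\mathbf 1(\xi\in U)\cosh(2s'v\cdot\xi)\big]\ge\tfrac12e^{-s'|v|^2}.$$

Now $|v|\le\sqrt{2r}+r\le3r$ and $s'-s\le1/\Lambda$, so $s'|v|^2\le s|v|^2+1$. By (8), the last probability is at least

$$\frac{e^{\kappa s}}{2^{r+1}e}\,Q(\tau).$$

The required parameters are drawn with probability $1/(|B|\,r\,q(q+1))$, and

$$q(q+1)\le(\Lambda s+2)^2\le Ce^{\kappa s},\qquad C=4\max(1,\Lambda/\kappa)^2.$$

Thus (5) holds with $\alpha=1/(2^{r+1}e\,|B|\,r\,C)$. □

If $r\ge1/(2h^2)+1$, one can take $1/h'^2=2r-3/2$ and $D=2r-1$. Then $|B|$ and $C$ are polynomial in $r$, and for fixed $\delta$ the message has $r+O(\log r)$ bits. I make no claim that the fitting candidate can be found efficiently.

Gaussian perturbation of a large-margin classifier is the device of Langford and Shawe-Taylor (2002). Describing a random object by its position in a shared table is standard in information theory (Harsha et al., 2010). The addition here is that the position is supplied by the same examples that form the perceptron sum, and (8) balances the two uses.

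Gat's support vector machine selects an $h$-separable labeling of the training points that is closest to the observed labels. Applying Theorem 3 to that labeling gives:

**Corollary 2.** *Draw the scheme of Theorem 3 with $r=\lfloor1/(2h^2)\rfloor+1$, independently of the data. Let $L$ minimize the empirical error over its classifiers indexed by $r$ training points with arbitrary labels. Then (1) holds with $c(l)\le M(4l)^r$. With probability at least $1-\delta$, the empirical error of $L$ is at most that of the support vector machine with margin $h$.*

The exponent is thus about halved. The next result shows that the constant $1/2$ in Theorem 3 cannot be replaced by any number below $1/e$. In particular, the value $1/4$ suggested by counting labelings is not attainable.

**Theorem 4.** *If a random $(r,M)$-scheme covers each $h$-separable sample with probability at least $1/2$, then*

$$r\ge\frac1{eh^2}-1.$$

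**Proof:** Assume $eh^2<1$, since otherwise there is nothing to prove. Take $\gamma>0$ with $\eta=\sqrt e\,(h+\gamma)<1$. Work on the unit sphere of $\mathbb R^n$ with its uniform probability measure, and let $n\to\infty$.

For unit vectors $a,a'$ with $|a-a'|\ge2/\sqrt e$, consider the wedge

$$W=\{x:\ a\cdot x\ge h,\ a'\cdot x\le-h\}.$$

Write $a=g+v$ and $a'=g-v$, so that $g\perp v$, $|g|\le1$ and $|v|\ge1/\sqrt e$. The wedge contains every $x$ with $v\cdot x\ge\eta|v|$ and $|g\cdot x|\le\gamma$. The first condition defines a cap of measure $(1-\eta^2)^{n/2+o(n)}$. Given $v\cdot x$, the variable $g\cdot x$ has mean zero and variance at most $1/(n-1)$. By Chebyshev's inequality, all wedges have measure at least $(1-\eta^2)^{n/2+o(n)}$.

Intersections of two halfspaces have VC dimension $O(n)$. By the theorem of Haussler and Welzl (1987), some set of $O((n/\epsilon)\log(n/\epsilon))$ points meets all such intersections of measure at least $\epsilon$. There is therefore a set $X$ of

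$$N\le(1-\eta^2)^{-n/2+o(n)}$$

unit vectors that meets every wedge. For each unit vector $a$, the sample

$$S_a=\{(x,\operatorname{sign}(a\cdot x)):\ x\in X,\ |a\cdot x|\ge h\}$$

is $h$-separable. By averaging, some realization of the scheme covers $S_a$ for a set of $a$ of measure at least $1/2$. It does so with at most $M(2N)^r$ classifiers in total.

For one classifier, let $A$ be the set of $a$ for which it fits $S_a$. If $|a-a'|\ge2/\sqrt e$, then $S_a$ and $S_{a'}$ give opposite labels to some point. So $A$ has diameter at most $2/\sqrt e$. The set $\{ta:a\in A,\ 1-1/n\le t\le1\}$ has diameter at most $2/\sqrt e+2/n$, and its share of the volume of the unit ball is at least half the measure of $A$. A ball has the largest volume among sets of a given diameter, so the measure of $A$ is at most $2(e^{-1/2}+1/n)^n$.

It follows that $2M(2N)^r(e^{-1/2}+1/n)^n\ge1/2$, and hence

$$\log M\ge\frac n2\left(1-r\log\frac1{1-\eta^2}\right)-o(n).\tag{9}$$

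Since $M$ is fixed, $r\ge1/\log\frac1{1-\eta^2}\ge\eta^{-2}-1$. Now let $\gamma\to0$. □

Counting the classifiers needed to extend a family of partial labelings is the disambiguation argument of Alon et al. (2021). I do not know where the best constant lies between $1/e$ and $1/2$.

## 4. Finite dimensional results

Let $M_n(r)$ be the least $M$ for which a deterministic $(r,M)$-scheme covers all $h$-separable samples, of all sizes, in the unit ball of $\mathbb R^n$. For small $h$, the preceding results show that the side information passes through at least three regimes.

**Corollary 3.** *Fix $h$ and $r$, and let $n\to\infty$.*

1. *If $r<1/(eh^2)-1$, then $\log M_n(r)=\Theta(n)$.*
2. *If $\lfloor1/(2h^2)\rfloor+2\le r<d$, then $M_n(r)\to\infty$ and $M_n(r)=O(n)$.*
3. *If $r\ge\lfloor1/h^2\rfloor$, then $M_n(r)=O(1)$.*

**Proof:** In the first case the lower bound is (9), with $\gamma$ small. For the upper bound, let the message give $a$ and $b$ to within $h/3$ each. The third case is the perceptron scheme, and the divergence in the second case is Theorem 1.

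For the remaining bound, use the construction of Theorem 3 with $\lfloor1/(2h^2)\rfloor+1$ examples, rounding to an $(h-h')$-net of the ball with $N=e^{O(n)}$ points. Append to each tuple one more example, whose only role is to index a further independent draw. By (5), a rounded sample with $m$ distinct examples is now left uncovered with probability at most $e^{-\alpha Mm}$. There are at most $(2N)^m$ such sets of examples. For $M=\lceil\alpha^{-1}\log6N\rceil=O(n)$, the probability that any of them is uncovered is at most $\sum_{m\ge1}3^{-m}<1$. Some realization therefore covers them all. □

In $\mathbb R^n$, then, (1) applies to a deterministic rule whose empirical error is never larger than that of the support vector machine, and for which $c(l)=O_h\big(n\,l^{\lfloor1/(2h^2)\rfloor+2}\big)$. This also shows that the high dimension in Theorems 1 and 2 is necessary when $h$ is small. The dimensions produced by their proofs are of tower type, and the true growth of $M_n(r)$ in the second case remains open.
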